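# Stochastic Maximization with a Shared Replay Buffer: Random Eviction Is Optimal, FIFO Is Not

Claude

*Autonomous unpublished manuscript*

## Abstract

StochDQN avoids maximizing over $n$ actions by comparing $r$ random actions with $k$ actions drawn from a replay buffer. The buffered actions were played in other states, so the existing analysis does not cover them. We determine what this shared memory achieves. Our measure is the *miss rate*, the worst-case long-run fraction of steps in which a fixed action beats the returned one. With a large first-in-first-out (FIFO) buffer, the miss rate is $(1+o(1))L/(k+L)$, where $L=\ln(n/r)$. This is about 41% for $k=r=\lceil\log_2 n\rceil$. Overwriting a random slot instead of the oldest lowers it to at most $1/k$, for arbitrarily changing states and Q-functions. The modified rule is optimal: with $K\le n/12$ evaluations per step and $S$ bits of memory, the best possible miss rate is $\Theta(\min\{1,(1+n/S)/K\})$, and random eviction on groups of actions attains it. For the logarithmic buffer used in StochDQN, we also find a sharp threshold of $1-1/\sqrt2$ on how often an action must be greedy to guarantee that it is remembered.

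## 1. Introduction

Value-based reinforcement learning (RL) maximizes a Q-function whenever it selects an action or forms a target. If each action value requires a network evaluation, this is expensive in large discrete action spaces. Fourati et al. (2024) proposed *stochastic maximization*, which searches only a few random actions and a few remembered ones.

Their theory covers two cases. Without memory, Stochastic Q-learning converges to the value of a problem in which only a random subset of actions is available. With a separate memory for each discrete state, stochastic maximization eventually becomes exact, provided that the maximizing action stops changing.

Their deep algorithm, StochDQN, falls under neither case. Continuous states do not recur, so it takes its remembered actions from a replay buffer shared by all states. The buffer then feeds on its own output: an action that wins gains copies, which makes it more likely to be proposed again. This raises the question: *How much can actions that won in other states help with maximization in the current one, and is a replay buffer the right way to remember them?*

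The answer depends on which slot of the buffer is overwritten. Our contributions are the following.

- We find a sharp retention threshold for logarithmic FIFO buffers. With the StochDQN parameters and independent states, three equally frequent optimal actions are remembered, whereas four can all be lost (Theorem 5.2).
- We determine the asymptotically exact miss rate of large FIFO buffers. No buffer size makes it vanish unless $k/\ln(n/r)\to\infty$ (Theorem 5.3).
- We show that random eviction achieves miss rate at most $1/k$, with no assumption on the states or Q-functions (Theorem 5.4).
- We determine the optimal trade-off between evaluations, memory and miss rate, and show that random eviction attains it (Theorem 6.1).
- We derive a performance bound for a fitted version of StochDQN, in which the number of evaluations per step need not grow with $n$ (Theorem 7.1).

## 2. Related Works

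Maximization over independently sampled actions is studied by Boutilier et al. (2018), Ghasemipour et al. (2021), Fourati et al. (2024), and Dai and Zhang (2026). Tian et al. (2022) combine sampling with a remembered best action for each state. Van de Wiele et al. (2020) train a proposal network. We know of no analysis of candidates drawn from a shared replay buffer.

The order $1/K$ is familiar from social choice. For a fixed distribution of rankings, some lottery over $K$-sets is beaten by each alternative with probability at most $1/(K+1)$ (Cheng et al., 2020), and this is asymptotically tight (Cai and Zheng, 2026). Such stable lotteries satisfy a fixed-point equation under best-of-several resampling (Cai et al., 2026, Proposition 2). Urns driven by comparisons are analyzed by Laslier and Laslier (2017) and Brandl and Brandt (2024), whose convergence theorems concern fixed preferences. Our buffer is a related urn, with replacement in the style of Moran (1958), but it faces arbitrary rankings.

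The closest guarantee comes from bandits with probing (Bhaskara et al., 2023). Guan (2026) gives a $K$-probe policy whose expected cumulative positive shortfall against a fixed arm is at most $16(1-K/n)\min\{T,(n+T)/K\}$ on fixed reward arrays. It runs follow-the-regularized-leader on $n$ weights. Because it uses only the winner's label, it also bounds misses, so the order $1/K$ with unrestricted memory is not new. We obtain the asymptotically optimal leading constant $1$ with $O(K)$ work per step, at the price of a larger additive term, and we determine the dependence on memory. Guan also charges an arm's shortfall to its probability of winning, and groups arms into blocks. Lemma 5.1 is a buffer version of the first idea, and Theorem 6.1 uses the second.

Peng and Zhang (2023) and Peng and Rubinstein (2023) prove memory lower bounds for prediction with experts under full information. From them we borrow the ideas of counting memory states and of disabling a good action once it is played. Our objective and query model differ from theirs.

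## 3. Problem Description

Let $\mathcal A$ be a set of $n$ actions. At step $t$ the environment presents a function $q_t:\mathcal A\to\mathbb R$. In RL, $q_t=Q_t(s_t,\cdot)$. A maximization rule evaluates $q_t$ at some actions and returns one of them, $a_t$. The function $q_t$ may depend on the entire past, including the rule's memory, but not on the rule's current or future random draws.

**Definition 3.1.** Action $a$ is *missed* at step $t$ if $q_t(a)>q_t(a_t)$. Let $X_t(a)$ be the indicator of this event. The *miss rate* of a rule is
$$\mu\triangleq\sup_{\text{environments}}\ \max_{a\in\mathcal A}\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t=1}^T X_t(a).$$

Misses control the error $\beta_t=\max_a q_t(a)-q_t(a_t)$ studied by Fourati et al. (2024). Suppose that values lie in $[0,H]$, and that some fixed, unknown set $\mathcal A'$ of $m$ actions always contains an action within $\Delta$ of the maximum. Then
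$$\beta_t\le\Delta+H\sum_{a\in\mathcal A'}X_t(a),$$
so the long-run average of $\mathbb E\beta_t$ is at most $\Delta+Hm\mu$. For comparison, memoryless maximization over $r$ uniform actions has $\mu=1-r/n$.

**Remark 3.2.** Every environment used in our lower bounds is a finite Markov decision process (MDP) with $q_t=Q(s_t,\cdot)$ for a fixed $Q$. The reward $R(s,a)=Q(s,a)-\gamma\mathbb E[\max_bQ(s',b)\mid s,a]$ makes $Q$ the optimal Q-function. The lower bounds therefore persist after learning is complete.

## 4. Proposed Approach

The buffer has $B$ slots, each holding an action. Repetitions are allowed, and the initial contents are arbitrary. Fix $1\le k\le B$ and $1\le r<n$.

**Algorithm 1: Stochastic maximization with a shared buffer.** At each step $t$:

1. Draw a uniform $r$-subset $\mathcal R_t$ of $\mathcal A$.
2. Independently draw a uniform $k$-subset of the slots, and let $\mathcal M_t$ be their contents.
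3. Return a maximizer $a_t$ of $q_t$ over $\mathcal C_t=\mathcal R_t\cup\mathcal M_t$.
4. Write $a_t$ into the oldest slot (**FIFO**), or into an independently chosen uniform slot (**random eviction**).

The experiments of Fourati et al. (2024) use $k=r=\lceil\log n\rceil$ and $B=2k$. We take this logarithm in base 2, as in their numerical example, and model their buffer as FIFO, the customary order in DQN (Mnih et al., 2013). Our proposal is to use random eviction with $B\ge kn/r$. A step still needs at most $k+r$ evaluations.

Throughout, we write
$$\rho=\frac rn,\quad \kappa=\frac kB,\quad L=\ln\frac nr,\quad \bar\mu=\max\Big\{\frac1k,\frac n{rB}\Big\},\quad \Lambda=\frac nr+\frac Bk\ln\Big(1+\frac nr\Big).$$

## 5. Stochastic Maximization Analysis

Fix an action $a$, and let $N_t$ be its number of copies in the buffer at the start of step $t$. Let $\mathbb P_t$ and $\mathbb E_t$ be conditional on the past and on $q_t$. The following lemma, proved in Appendix A.1, shows that an action which is often missed must also gain copies.

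**Lemma 5.1.** Under either eviction rule, $1-e^{-\rho-\kappa N_t}\le\mathbb P_t(a\in\mathcal C_t)\le\rho+\kappa N_t$, and
$$\mathbb P_t(a_t=a)\ge\big(e^{\rho+\kappa N_t}-1\big)\,\mathbb E_tX_t(a).\tag{1}$$

### 5.1. FIFO with a Logarithmic Buffer

Call $a$ *poor* at step $t$ if fewer than $r$ actions have value at most $q_t(a)$. A poor action is never returned, because $\mathcal R_t$ contains a better one.

**Theorem 5.2.** Consider FIFO with $L\to\infty$, $B/L\to b\in(0,\infty)$, and $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$. Let $p_c=1-e^{-1/b}$ and fix $p\in(0,1)$. In the hypotheses below, probabilities are conditional on everything that precedes the choice of $q_t$.

1. If $p>p_c$ and, at every step, $a$ is the unique maximizer with probability at least $p$, then $\mathbb P(a\in\mathcal C_t)\to1$.
2. If $p<p_c$ and, at every step, $a$ is poor with probability at least $1-p$, then $\mathbb P(a\in\mathcal C_t)\to0$.

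Both limits are uniform over $t>B^2n/r$.

The proof is in Appendix B.1. It compares the time $n/r$ needed to rediscover an action with the time, roughly $(1-p)^{-B}$, needed to lose it.

For the StochDQN parameters, $b=2/\ln2$ and $p_c=1-1/\sqrt2\approx0.293$. As an example, let the states be independent and uniform on $\{1,\dots,m\}$. In state $i$, give action $i$ value $1$, the other actions in $\{1,\dots,m\}$ value $-1$, and all remaining actions value $0$. As $n\to\infty$, the long-run probability of returning the optimal action tends to one for $m=3$ and to zero for $m=4$.

### 5.2. FIFO with a Large Buffer

Enlarging the buffer helps only up to a point.

**Theorem 5.3.** For FIFO with $r\ge2$, every $B\ge k$, and every $\delta\in(\rho,1)$,
$$\max\Big\{(1-\delta)\frac{L+\ln\delta}{k+L+\ln\delta},\ \frac{n-r}{n+rB}\Big\}\ \le\ \mu\ \le\ \frac n{rB}+\frac{\ln(1+n/r)}k.\tag{2}$$
If $L\to\infty$ and $n/(rB)=o(L/(k+L))$, then
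$$\mu=(1+o(1))\frac L{k+L}.\tag{3}$$

For the lower bound, an action that is useless for $B$ steps loses all its copies. When it becomes useful again, its chance of being proposed grows from $\rho$ by a factor of at most $1+\kappa$ per step. It is therefore missed about $BL/k$ times. The matching upper bound measures the age of each copy in misses rather than in steps. Appendices B.2 and B.3 give the proofs.

For $k=r=\lceil\log_2n\rceil$, the limit in (3) is $\ln2/(1+\ln2)\approx0.409$. The lower-bound environment is a deterministic cycle with rewards in $\{0,1\}$, whose optimal policy uses two actions. Thus, for every choice of buffer size, there is an MDP in which an agent that knows $Q^*$ asymptotically loses over 40% of the optimal reward.

### 5.3. Random Eviction

**Theorem 5.4.** With random eviction, for every environment, action $a$ and horizon $T$,
$$\mathbb E\sum_{t=1}^TX_t(a)\le\bar\mu T+\Lambda.\tag{4}$$
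In particular, $\mu\le1/k$ whenever $B\ge kn/r$. Moreover, for $\eta,\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T$,
$$\sum_{t=1}^TX_t(a)\le\frac{1+\eta}{1-\eta}(\bar\mu T+\Lambda)+\frac{2n}{\eta r}\ln\frac1\delta.\tag{5}$$

Roughly, $\ln N_t$ gains $k/B$ for each miss, by Lemma 5.1, while random eviction lowers it by only $1/B$ per step. Since it is bounded, at most one step in $k$ can be a miss. The full proof is in Appendix A.2. Because the initial buffer is arbitrary, the bounds can be applied from any starting time.

The separation is visible at moderate sizes. For $n=4096$ and $k=r=12$, taking $\delta=0.2$ in (2) gives $\mu>0.2$ for every FIFO buffer. Random eviction with $B=n$ gives $\mu\le1/12$.

**Remark 5.5.** The proof uses only (1) and the eviction rule. It therefore also covers $\varepsilon$-greedy exploration, with exploratory actions written to the buffer, if misses are counted only on greedy steps.

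## 6. Optimality of Random Eviction

A *$(K,S)$-rule* evaluates $q_t$ at no more than $K$ adaptively chosen actions per step, returns one of them, and carries $S$ bits between steps. It knows $t$ and has unlimited randomness and computation. It observes the environment only through its evaluations. Let $\mu^*(n,K,S)$ be the infimum of the miss rates of such rules.

**Theorem 6.1.** For $1\le K\le n/12$ and $S\ge1$,
$$\frac1{400}\min\Big\{1,\frac{1+n/S}K\Big\}\le\mu^*(n,K,S)\le12\min\Big\{1,\frac{1+n/S}K\Big\}.\tag{6}$$
If also $K\ge2$ and $S\ge n\log_2(eK)$, then
$$\frac{1-K/n}{K+1}\le\mu^*(n,K,S)\le\frac1{K-1}.\tag{7}$$
Whenever they are below one, the upper bounds are achieved by Algorithm 1 with random eviction, applied to actions or to groups of actions.

The proof is in Appendix C. For the memory lower bound, the environment cycles through hidden sets of good actions and temporarily disables each one that is played. Frequent success then requires memory proportional to the length of the cycle.

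In particular, a logarithmic number of evaluations gives a vanishing miss rate only with $\omega(n/\log n)$ bits of memory. With $k=r$ and $B=n$, random eviction needs $2n$ bits and attains the optimal order.

## 7. Performance of Fitted StochDQN

Consider an MDP with a measurable state space, transition kernel $\mathcal P$, rewards $R\in[0,1]$, and discount $\gamma<1$. Put $H=1/(1-\gamma)$. Let $\mathcal J(\pi)$ be the expected discounted return from a fixed initial distribution, and let $\nu$ be a sampling distribution on states.

Start from $Q_0=0$. In iteration $i=0,\dots,M$, freeze $Q_i$ and run Algorithm 1 with random eviction on $Q_i(s_t,\cdot)$, for $T$ fresh independent states $s_t\sim\nu$. Define
$$V_i(s)=\frac1T\sum_{t=1}^T\max_{a\in\mathcal C_t}Q_i(s,a).$$
The policy $\pi_i$ picks one of these $T$ candidate sets uniformly and maximizes $Q_i$ over it. For $i<M$, a regression step produces $Q_{i+1}$ with values in $[0,H]$. We assume
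$$\mathbb E\|Q_{i+1}-R-\gamma\mathcal PV_i\|_\infty\le\zeta.$$
Finally, let $\hat\pi$ follow $\pi_M,\dots,\pi_1$ for its first $M$ steps, and act arbitrarily afterwards.

**Theorem 7.1.** Let $\pi$ be a deterministic stationary policy that uses at most $m$ distinct actions, and whose state distribution at every time is at most $C_\pi\nu$. Then
$$\mathcal J(\pi)-\mathbb E\mathcal J(\hat\pi)\le C_\pi mH^2\Big(\bar\mu+\frac\Lambda T\Big)+2H\zeta+\gamma^MH.$$

With $k=r$, $B=n$ and $T\ge n(1+\ln(1+n/k))$, the first term is at most $2C_\pi mH^2/k$. The comparator acts in the original MDP, with no restriction to sampled actions. The proof, in Appendix D, combines Theorem 5.4 with standard error propagation (Munos and Szepesvári, 2008) and the use of a non-stationary output policy (Scherrer and Lesner, 2012).

## 8. Discussion

Shared memory needs no similarity between states to be useful. It suffices that a small set of actions is nearly greedy across them. The candidate buffer stores only action indices, so it can be kept separately from the transitions used for training.

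The results have limits. Miss rates are worst-case quantities, and we have not tested random eviction experimentally. The memory lower bound uses an environment that reacts to the actions played, and it does not cover proposal networks that read state features. Theorem 7.1 assumes coverage and accurate regression, and does not assert that the Q-functions converge. The full trade-off for independent states remains open.

## 9. Conclusion

A shared replay buffer is an optimal memory for stochastic maximization, up to constant factors, when it evicts at random and groups actions to fit the available space. With FIFO eviction, a small miss rate requires a factor of order $\ln(n/r)$ more buffer samples.

## A. Random Eviction Proofs

In Appendices A and B, fix $a$ and write $X_t=X_t(a)$ and $I_t=\mathbf 1\{a_t=a\}$. Note that $X_tI_t=0$. Define the decreasing sequence
$$c_j=\frac1{e^{\rho+\kappa j}-1}\le\frac1{\rho+\kappa j},\qquad j\ge0.$$
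Comparison with an integral gives
$$\sum_{j\ge0}c_j\le c_0+\frac1\kappa\int_\rho^\infty\frac{dx}{e^x-1}=c_0+\frac{\ln(1+c_0)}\kappa\le\Lambda.\tag{8}$$
In this notation, (1) reads $\mathbb E_tX_t\le c_{N_t}\mathbb E_tI_t$.

### A.1. Proof of Lemma 5.1

The upper bound on $\mathbb P_t(a\in\mathcal C_t)$ is a union bound. For the lower bound, sampling without replacement gives
$$g\triangleq\mathbb P_t(a\notin\mathcal C_t)\le(1-\rho)(1-N_t/B)^k\le e^{-\rho-\kappa N_t}.$$
If $g=0$, no miss is possible and (1) holds. Assume $g>0$.

Let $E$ be the event that every candidate other than $a$ has value strictly below $q_t(a)$. A miss is the event $E\cap\{a\notin\mathcal C_t\}$. On $E\cap\{a\in\mathcal C_t\}$, action $a$ is returned.

Condition on $i=\mathbf 1\{a\in\mathcal R_t\}$ and on the number $j$ of sampled slots holding $a$. The other candidates then come from a uniform $(r-i)$-subset of $\mathcal A\setminus\{a\}$ and an independent uniform $(k-j)$-subset of the slots not holding $a$. This law is obtained from the law for $(i,j)=(0,0)$ by deleting random elements, and deletion preserves $E$. Hence $\mathbb P_t(E\mid i,j)\ge\mathbb P_t(E\mid0,0)$, and
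$$\mathbb E_tI_t\ge(1-g)\,\mathbb P_t(E\mid0,0)=(1/g-1)\,\mathbb E_tX_t.\qquad\blacksquare$$

### A.2. Proof of Theorem 5.4

Let $O_t$ indicate that the overwritten slot held $a$. Under $\mathbb P_t$, it is Bernoulli$(N_t/B)$ and independent of $(X_t,I_t)$. Also $N_{t+1}=N_t-O_t+I_t$. Terms involving $O_t$ are read as zero when $N_t=0$. For $N\ge1$,
$$\frac NB\,c_{N-1}\le\frac N{B\rho+k(N-1)}\le\frac1{\min\{B\rho,k\}}=\bar\mu.\tag{9}$$

**Expectation.** Put $\Psi(N)=\sum_{j\ge N}c_j$, which lies in $[0,\Lambda]$ by (8). Performing the removal before the insertion gives
$$\Psi(N_{t+1})-\Psi(N_t)=O_tc_{N_t-1}-I_tc_{N_t-O_t}\le O_tc_{N_t-1}-I_tc_{N_t}.$$
By (1) and (9), the conditional expectation of the right side is at most $\bar\mu-\mathbb E_tX_t$. Summing over $t$ proves (4).

**High probability.** Let $\theta=\eta\rho$, $\lambda=\ln(1+\theta)$, and $d_j=-\ln(1-\theta c_j)$. Since $\theta c_j\le\eta$, the sequence $d_j$ is well defined and decreasing, and
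$$d_j\le e^{d_j}-1\le\frac{\theta c_j}{1-\eta}.$$
Thus $\tilde\Psi(N)=\sum_{j\ge N}d_j$ lies in $[0,\theta\Lambda/(1-\eta)]$. As above, its increment at step $t$ is at most $O_td_{N_t-1}-I_td_{N_t}$. By (1) and (9),
$$\mathbb E_te^{\lambda X_t-I_td_{N_t}}=1+\theta\,\mathbb E_tX_t-\theta c_{N_t}\mathbb E_tI_t\le1,\qquad\mathbb E_te^{O_td_{N_t-1}}\le1+\frac{\theta\bar\mu}{1-\eta}.$$
By the independence of $O_t$, the process
$$\exp\Big(\lambda\sum_{t\le T}X_t+\tilde\Psi(N_{T+1})-\tilde\Psi(N_1)-\frac{\theta\bar\mu T}{1-\eta}\Big)$$
is a nonnegative supermartingale starting at one. By Ville's inequality, it ever exceeds $1/\delta$ with probability at most $\delta$. Outside that event, for all $T$,
$$\lambda\sum_{t\le T}X_t\le\frac{\theta(\bar\mu T+\Lambda)}{1-\eta}+\ln\frac1\delta.$$
Dividing by $\lambda\ge\theta/(1+\eta)$ proves (5). $\blacksquare$

## B. FIFO Proofs

### B.1. Proof of Theorem 5.2

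**Part 1.** Fix an integer $J$ large enough that $p'=p(1-e^{-\kappa_0J})>p_c$. Conditional on the history before $q_\tau$ is chosen, the probability of returning $a$ at step $\tau$ is at least

- $p\rho$ in all cases,
- $p\kappa_0$ if $N_\tau\ge1$,
- $p'$ if $N_\tau\ge J$.

Let $W=\lfloor B^2/\rho\rfloor$. The $W$ steps before $t$ contain $\lfloor W/J\rfloor$ disjoint blocks of length $J$. In each block, $a$ is returned at every step with conditional probability at least $p\rho(p\kappa_0)^{J-1}$. Since $\rho W\to\infty$, some block has this property with probability $1-o(1)$. If $u\le t$ is the step following that block, then $N_\tau\ge J$ for $u\le\tau\le u+B-J$.

Suppose that nevertheless $N_t<J$, and let $\sigma\in(u,t]$ be the first step with $N_\sigma<J$. Then $\sigma>u+B-J$. The $B-J$ steps preceding $\sigma$ all have $N_\tau\ge J$, and they contain fewer than $J$ returns of $a$. So there are $B-2J$ of these steps at which $N_\tau\ge J$ and $I_\tau=0$.

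A union bound over $\sigma$ and over the choice of these steps bounds the probability of this event by
$$WB^J(1-p')^{B-2J}=\exp\Big(L\Big[1-b\ln\frac1{1-p'}+o(1)\Big]\Big)\to0.$$
Lemma 5.1 now gives $\mathbb P(a\notin\mathcal C_t)\le e^{-\kappa_0J}+o(1)$, uniformly in $t$. Let $J\to\infty$.

**Part 2.** Put $x=(1-p)^B$ and $j=\lceil B/x\rceil$. Since $p<p_c$, we have $\rho B^2/x\to0$. In particular, $jB\le B^2/\rho<t$ eventually.

Divide the $jB$ steps before $t$ into $j$ blocks of length $B$. Except with probability $(1-x)^j\le e^{-B}$, action $a$ is poor throughout some block. After that block it has no copies, and it cannot be a candidate until it belongs to some $\mathcal R_\tau$. Therefore
$$\mathbb P(a\in\mathcal C_t)\le e^{-B}+\rho(jB+1)\to0.\qquad\blacksquare$$

### B.2. Proof of Eq. (2)

**Lower bounds.** Let $\ell=\lfloor(L+\ln\delta)/\kappa\rfloor+1$. The environment alternates $B$ steps with $q_t=1-\mathbf 1_{\{a\}}$ and $\ell$ steps with $q_t=\mathbf 1_{\{a\}}$. Since $r\ge2$, the first stretch removes every copy of $a$.

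Number the steps of the second stretch $j=0,\dots,\ell-1$, and let $y_j$ be the value of $\rho+\kappa\mathbb EN_t$ at step $j$. Then $y_0=\rho$. By Lemma 5.1, $a$ is a candidate with probability at most $y_j$, so $y_{j+1}\le(1+\kappa)y_j$. Hence $y_j\le\rho e^{\kappa j}\le\delta$, and
$$\mu\ge(1-\delta)\frac\ell{\ell+B}\ge(1-\delta)\frac{L+\ln\delta}{k+L+\ln\delta}.$$

For the other lower bound, end the second stretch as soon as $a$ is returned. Its length is geometric with mean $1/\rho$, and all its steps except the last are misses. The renewal-reward theorem gives
$$\mu\ge\frac{1/\rho-1}{B+1/\rho}=\frac{n-r}{n+rB}.$$

**Upper bound.** In a block of $B$ consecutive steps, let $J_t$ count the returns of $a$ in that block before step $t$. These are all still stored, so $N_t\ge J_t$. Summing over the block and using (1) and (8),
$$\mathbb E\sum_tX_t\le\mathbb E\sum_tc_{J_t}I_t\le\sum_{j\ge0}c_j\le\Lambda.$$
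Thus $\mu\le\Lambda/B$. $\blacksquare$

### B.3. Proof of Eq. (3)

Taking $\delta=1/L$ in (2) proves the lower bound. For the upper bound, pass to a subsequence along which $k/L\to c\in[0,\infty]$. If $c=0$, the bound $\mu\le1$ suffices. If $c=\infty$, the upper bound in (2) suffices. Assume now that $0<c<\infty$, so that $k\to\infty$ and $\rho B\to\infty$.

Fix $x\in(0,1)$ and let $D=\lceil xB\rceil$. Define
$$\xi=\frac1{\kappa D}+\frac{1+B/D}{\rho D},\qquad\Gamma=\frac1\rho+\frac1\kappa\ln\Big(1+\frac k\rho\Big).$$
Then $\xi\to0$ and $\Gamma/B\to1/c$. We may assume that $D<B$ and $\xi<1$.

**Weights.** Divide time into phases, each ending with its $(B-D)$-th step without a miss. Each return of $a$ receives weight one. Each later miss lowers every positive weight by $1/D$. All weights are discarded when the phase ends.

At the start of step $t$, let $Z_t$ be the total weight and $Y_t$ the number of positive weights. Since any return of positive weight, there have been at most $D-1$ misses and at most $B-D$ other steps, counting the return itself. That return is therefore still in the buffer, and
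$$Z_t\le Y_t\le N_t\le B.$$
After step $t$, and before any discarding, the total weight is $Z_t^+=Z_t+I_t-X_tY_t/D\in[0,B]$.

**Potential.** Let $f(z)=1/(\rho+\kappa z)$ and $F(z)=\int_0^zf((v-1)_+)\,dv$. Then $0\le F\le\Gamma$ on $[0,B]$, and $F(z+1)-F(z)\ge f(z)$. For $0\le y\le z$,
$$F(z)-F(z-y)\le y\,f((z-y-1)_+)\le y\,f(z)\Big(1+\frac{\kappa(1+y)}\rho\Big).$$
For $z=Z_t$ and $y=Y_t/D\le N_t/D\le B/D$, the last expression is at most $\xi\kappa N_tf(Z_t)$. By (1), $\mathbb E_tI_t\ge(\rho+\kappa N_t)\mathbb E_tX_t$. Using $N_t\ge Z_t$, we obtain
$$\mathbb E_t\big[F(Z_t^+)-F(Z_t)\big]\ge f(Z_t)(\rho+\kappa N_t-\xi\kappa N_t)\,\mathbb E_tX_t\ge(1-\xi)\,\mathbb E_tX_t.$$

**Summation.** Within a phase, the increments of $F$ telescope to at most $\Gamma$. At most $1+(T-\sum_{t\le T}X_t)/(B-D)$ phases meet the first $T$ steps. Consequently,
$$(1-\xi)\,\mathbb E\sum_{t\le T}X_t\le\Gamma\Big(1+\frac{T-\mathbb E\sum_{t\le T}X_t}{B-D}\Big).$$
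Letting $T\to\infty$ gives
$$\mu\le\frac\Gamma{\Gamma+(1-\xi)(B-D)}\longrightarrow\frac1{1+c(1-x)}.$$
Finally, let $x\to0$ and note that $L/(k+L)\to1/(1+c)$. $\blacksquare$

## C. Proof of Theorem 6.1

### C.1. Upper Bounds

Under random eviction the order of the slots is irrelevant, so only the multiset of stored actions is needed. There are $\binom{n+B-1}B$ such multisets.

For (7), take $r=1$, $k=K-1$ and $B=(K-1)n$. The number of multisets is at most $\binom{Kn}n\le(eK)^n$, and Theorem 5.4 gives $\mu\le1/(K-1)$.

For (6), put $x=(1+n/S)/K$. We may assume $x<1/12$, which implies $S>144$. Partition $\mathcal A$ into $n'=\min\{n,\lfloor S/2\rfloor\}$ nonempty groups of size at most
$$h=\lceil n/n'\rceil\le1+3n/S\le3xK<K/4.$$
Give each group the largest value of its members. Run Algorithm 1 with random eviction on the groups, using $B=n'$ and $k=r=\lfloor K/(2h)\rfloor$, and return the best member of the winning group. These parameters are admissible because $1\le k\le n'/24$.

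The rule uses at most $2kh\le K$ evaluations and $2n'\le S$ bits. A miss of an action is a miss of its group. Theorem 5.4 therefore gives $\mu\le1/k\le4h/K\le12x$.

### C.2. Lower Bound from Evaluations

This is the usual random-ranking example. Let the $q_t$ be independent uniform bijections from $\mathcal A$ to $\{1,\dots,n\}$. Any $K$ distinct adaptive evaluations reveal a uniform $K$-subset of the values. The expected number of actions above their maximum is $(n-K)/(K+1)$. Averaging over actions gives
$$\mu^*\ge\frac{1-K/n}{K+1}\ge\frac{11}{24K}.\tag{10}$$

### C.3. Lower Bound from Memory

**Environment.** Let $\ell=\lfloor n/(12K)\rfloor\ge n/(24K)$ and $G=\lceil4S/\ell\rceil$. Draw independent uniform subsets $\mathcal A_1,\dots,\mathcal A_G$ of $\mathcal A$, each of size $2\ell$, and keep them fixed.

Time consists of cycles, each made of $G$ rounds of $\ell$ steps. In round $g$, the function $q_t$ is the indicator of those members of $\mathcal A_g$ that have not yet been returned in that round. Call a step a *success* if $q_t(a_t)=1$.

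**A fixed starting memory.** Fix a cycle and the rule's random bits, which are independent of the hidden sets. For a memory state $\sigma$, let $U_\sigma$ be the number of successes if the cycle is started from $\sigma$.

Condition on $\mathcal A_1,\dots,\mathcal A_{g-1}$. This determines the memory at the start of round $g$, while $\mathcal A_g$ remains uniform. During the round, the rule learns about $\mathcal A_g$ only through membership tests on at most $K\ell$ distinct actions. Add tests, if necessary, to make exactly $K\ell$. The number $Y$ of members found is then hypergeometric, and it bounds the number of successes in the round.

Now $2^Y$ counts the subsets of tests that are all positive, and any $i$ specified tests are all positive with probability at most $(2\ell/n)^i$. Hence, under this conditioning,
$$\mathbb E\,2^Y\le(1+2\ell/n)^{K\ell}\le e^{\ell/6}\le2^{\ell/4}.$$
Applying this to each round in turn gives $\mathbb E\,2^{U_\sigma}\le2^{G\ell/4}$.

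**The actual starting memory.** The actual memory may depend on the hidden sets. However, the actual number $U$ of successes equals one of the $U_\sigma$, so
$$\mathbb E\,2^U\le\sum_\sigma\mathbb E\,2^{U_\sigma}\le2^{S+G\ell/4}\le2^{G\ell/2}.$$
By Jensen's inequality, $\mathbb EU\le G\ell/2$. In expectation, at least half the steps of each cycle fail.

Each failure misses at least $\ell$ members of $\bigcup_g\mathcal A_g$, a set of size at most $2\ell G$. So for each multiple $T$ of $G\ell$, some realization of the hidden sets and some action $a$ satisfy $\mathbb E\sum_{t\le T}X_t(a)\ge T/(4G)$. There are finitely many such pairs, so one of them works for infinitely many $T$. Since $G\le1+96KS/n$,
$$\mu^*\ge\frac1{4G}\ge\frac1{388}\min\Big\{1,\frac n{KS}\Big\}.\tag{11}$$

Together, (10) and (11) give $\min\{1,(1+n/S)/K\}\le(24/11+388)\mu^*\le400\mu^*$. $\blacksquare$

## D. Proof of Theorem 7.1

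Let $\zeta_i=\|Q_i-R-\gamma\mathcal PV_{i-1}\|_\infty$ and $e_i(s)=(Q_i(s,\pi(s))-V_i(s))_+$. Let $\mathcal A'$ be the set of actions used by $\pi$. With the candidate sets of iteration $i$,
$$e_i(s)\le\frac HT\sum_{t=1}^T\sum_{a\in\mathcal A'}\mathbf 1\Big\{Q_i(s,a)>\max_{b\in\mathcal C_t}Q_i(s,b)\Big\}.$$
The state $s_t$ has law $\nu$ and is independent of $(Q_i,\mathcal C_t)$. The expected $\nu$-integral of each indicator is therefore $\mathbb EX_t(a)$. By Theorem 5.4,
$$\mathbb E\int e_i\,d\nu\le Hm(\bar\mu+\Lambda/T).$$

Let $V^\pi$ and $\mathcal P^\pi$ be the value function and transition operator of $\pi$. The Bellman equation gives
$$V^\pi-V_i\le e_i+\zeta_i+\gamma\mathcal P^\pi(V^\pi-V_{i-1}).$$
Iterate this from $i=M$ down to $V_0=0$, and integrate over the initial state $s_0$. The term $e_{M-j}$ is integrated against the state distribution of $\pi$ at time $j$, which is at most $C_\pi\nu$. Thus
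$$\mathcal J(\pi)-\mathbb EV_M(s_0)\le C_\pi mH^2(\bar\mu+\Lambda/T)+H\zeta+\gamma^MH.\tag{12}$$

Let $W_i$ be the expected discounted reward of following $\pi_i,\dots,\pi_1$ for $i$ steps, with $W_0=0$. Since $V_i(s)$ is the mean of $Q_i(s,a)$ for $a\sim\pi_i(s)$,
$$\|V_i-W_i\|_\infty\le\zeta_i+\gamma\|V_{i-1}-W_{i-1}\|_\infty.$$
Rewards are nonnegative, so
$$\mathbb E\mathcal J(\hat\pi)\ge\mathbb EW_M(s_0)\ge\mathbb EV_M(s_0)-H\zeta.$$
Combining this with (12) completes the proof. $\blacksquare$
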